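# Neumann matrices and a FETI-DP preconditioner for stable local discretizations of scalar elliptic problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper symmetric discretizations of a scalar elliptic problem on quasiuniform nodes are studied through their assembled matrices. The matrix is assumed to have a bounded stencil, to annihilate constants away from the boundary, and to dominate a discrete energy whose weights bound its entries up to a factor $\kappa$. No sign condition and no element structure are assumed. It is proved that the matrix is an exact sum of explicit positive semidefinite subdomain matrices, once the subdomains are extended by a number of ghost layers independent of the mesh size. For unit weights, $\exp(C\sqrt\kappa)$ layers suffice in every dimension and for every partition, and in two dimensions $\exp(c\sqrt\kappa)$ layers can be necessary. For shape regular convex polygonal subdomains and weights of harmonic-average type, $\exp(C\kappa^C)$ layers suffice for arbitrary coefficient jumps, provided $H/h$ exceeds a multiple of this number. In that setting a FETI-DP method is obtained with condition number at most $C\kappa(1+\log H/h)^2$. For elliptic systems, stability is shown not to imply the existence of such a splitting.

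## 1 Introduction

In this paper we study symmetric discretizations of a scalar second order elliptic equation on a region $\Omega$ divided into subdomains $\Omega_1,\dots,\Omega_N$. The FETI, FETI-DP, BDD and BDDC methods all start from a representation of the stiffness matrix as
$$A=\sum_{i=1}^N R_i^TA_i'R_i,\qquad A_i'\ \text{positive semidefinite},\tag{1}$$
where $R_i$ restricts to the unknowns in or near $\Omega_i$. The $A_i'$ are called Neumann matrices. For conforming finite elements they are obtained by restricting an integral. For discontinuous Galerkin (DG) methods the consistency terms are indefinite, and (1) has to be derived from the structure of the scheme. Our goal is to decide whether the stability of $A$ alone implies (1).

Dryja, Galvis and Sarkis [12] obtained (1) for the two-dimensional symmetric interior penalty method with a large enough penalty parameter. They added to each subdomain a ghost copy of the traces of its neighbors, and proved the bound $C(1+\log H/h)^2$ for the resulting FETI-DP method. They observed that the algorithm is essentially algebraic, and expected it to extend to other DG discretizations and to systems. We prove the following, under the locality and stability assumption (A) of Section 2, whose constant is $\kappa$.

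- With unit weights, (1) holds with $\exp(C\sqrt\kappa)$ ghost layers, in any dimension and for any partition (Theorem 1). In two dimensions this is sharp up to the constant in the exponent (Theorem 3).
- For shape regular convex polygons and $H/h$ large in terms of $\kappa$, (1) holds with a number of layers independent of the coefficient jumps (Theorem 1). The corresponding FETI-DP method has condition number at most $C\kappa(1+\log H/h)^2$ (Theorem 2).
- For systems, no bounded number of layers suffices in general. The splitting can fail for matrices arbitrarily close to the vector Laplacian, and for conforming discretizations of strongly elliptic systems with constant coefficients (Theorem 4).

Earlier exact splittings rely on additional structure. The unified BDDC analysis for DG methods in [11] uses nonnegative element forms, and the algebraic theory in [5] uses diagonal dominance. Chordal sparsity patterns are treated in [2]. For translation invariant stencils, the question is one on sums of squares of trigonometric polynomials; see [17]. Krzysik, Southworth and Wimmer [15] show that (1) is equivalent to a factorization $A=G^TG$ with local rows.

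For general assembled matrices, (1) has been relaxed. In [3, 4] the sum of the local matrices is only bounded above by a multiple of $A$. In [13] indefinite local matrices are allowed and a second coarse problem is added. One may also precondition $A$ through a spectrally equivalent M-matrix, but this gives no splitting of $A$ itself. Our hypothesis is close to Brandt's notion of a matrix of essentially positive type [8]. To our knowledge, (1) has not been derived from a global hypothesis of this kind.

The construction is as follows. We subtract a reference energy from $A$, distribute the remainder with a smooth partition of unity $\varphi_\nu^2$, and distribute the reference energy with a wider one. The difficulty is to prove that the pieces are nonnegative. Testing global stability with $\varphi_\nu(u-\text{const})$ leaves an error as large as the energy, however wide the cutoff is. We replace $u$ by a Hilbert space valued function that has small amplitude and almost the same increments, in norm, between neighboring nodes. This function is built from Lipschitz truncations [1, 14] and Nash's spirals [16], with different scales placed in orthogonal coordinates as in Assouad's embedding [6]. The step is nonlinear, and it is where the scalar character of the problem is used. It appears only in the analysis.

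The numbers of layers above are worst-case bounds and are large. A particular scheme may need far fewer, as [12] shows. No numerical experiments are reported.

Section 2 states the problem and the assumptions. The Neumann matrices are defined in Section 3 and the FETI-DP method in Section 4. Section 5 contains the technical tools and the proofs of the two main lemmas, and Section 6 the counterexamples. Two auxiliary lemmas are proved in Appendices A and B.

## 2 Differential and discrete problems

### 2.1 Differential problem

The model problem, on a bounded region $\Omega\subset\mathbb R^n$, is: *Find $u^*\in H_0^1(\Omega)$ such that*
$$\sum_{i=1}^N\int_{\Omega_i}\rho_i\,\mathsf K\nabla u^*\cdot\nabla v\,dx=\int_\Omega fv\,dx\qquad\text{for all }v\in H_0^1(\Omega).$$
The $\rho_i>0$ are constants. The symmetric, bounded and uniformly elliptic tensor $\mathsf K(x)$ enters only through $\kappa$.

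We treat $\Omega_0:=\mathbb R^n\setminus\Omega$ as one more subdomain, with $\rho_0:=\infty$. For a fixed $\alpha>0$ we assume that $|B(x,r)\cap\Omega_0|\ge\alpha r^n$ for all $x\in\Omega_0$ and $r>0$, as holds for Lipschitz regions. Two cases are considered.

**Case I.** $n\ge2$, $\rho_1=\dots=\rho_N=1$, and the subdomains are arbitrary.

**Case II.** $n=2$, the $\rho_i$ are arbitrary, and $\Omega$ is a Lipschitz polygon. The $\Omega_i$, $i\ge1$, form a geometrically conforming partition into convex polygons of diameter at most $H$, with angles at most $\pi-\alpha$. All edges have length at least $\alpha H$. Two edges with a common corner make an angle at least $\alpha$, and two edges without one are at distance at least $\alpha H$. The common edge of $\Omega_i$ and $\Omega_j$ is denoted by $E_{ij}$.

### 2.2 Discrete problem

The unknowns are attached to nodes, which are divided into disjoint sets $\mathcal N_i$ located in $\overline\Omega_i$. Different nodes may have the same position, as in DG methods. We add a set $\mathcal N_0$ of *exterior nodes* in $\Omega_0$. A *grid function* is a real function on the nodes that vanishes on $\mathcal N_0$.

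Let $h$ be an upper bound for the stencil radius. Every ball of radius $h$ is assumed to contain at most $n_0$ nodes. Every point of $\Omega$ is within $\eta h$ of an unknown, and every point of $\Omega_0$ is within $\eta h$ of $\mathcal N_0$. In Case II, every point of $\Omega_i$ is within $\eta h$ of $\mathcal N_i$. Here $\eta$ is a sufficiently small constant depending on $n$ and $\alpha$. On a quasiuniform mesh, one takes for $h$ a fixed multiple of the mesh size.

The constants $c$ and $C$ depend only on $n,\alpha,\eta,n_0$. We write $X\preceq Y$ for $X\le CY$, and $X\asymp Y$ if also $Y\preceq X$.

A *bond* is a pair $e=\{x,y\}$ of nodes with $|x-y|\le h$. We fix an orientation and put $\nabla_eu=u_x-u_y$ and $u_e=(u_x+u_y)/2$. For $x\in\mathcal N_i$ and $y\in\mathcal N_j$, the weight of $e$ is
$$w_e=\min(\rho_i,\rho_j).$$
There is one exception, in Case II. If $\Omega_i$ and $\Omega_j$ meet near $e$ only at a corner, there are two ways of going around that corner from $\Omega_i$ to $\Omega_j$. We take the minimum of the $\rho_k$ along each, ends included, and let $w_e$ be the larger of the two minima.

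Bonds with two exterior ends are omitted from all weighted sums. For a set $D$ let
$$d_D(u):=\sum_{e\subset D}w_e(\nabla_eu)^2,\qquad d_h:=d_{\mathbb R^n}.$$

The discrete problem is $Au=f$ with $A$ real and symmetric. We write $a_h(u)=\langle Au,u\rangle$.

**Assumption (A).** After multiplication of $A$ by a positive number, there is $\kappa\ge1$ such that, for all grid functions $u$,
$$a_h(u)=\sum_ec_e(\nabla_eu)^2,\qquad |c_e|\le\kappa w_e,\qquad a_h(u)\ge d_h(u).$$

The first condition says that the stencil has radius at most $h$ and that the row sums vanish away from $\partial\Omega$. Indeed, $c_e=-A_{xy}$ for a bond between unknowns, and a nonzero row sum is placed on a bond to an exterior node. The $c_e$ may have either sign, and the last condition is global.

*Remark 1.* For DG spaces of fixed degree in a Lagrange basis, on a shape regular quasiuniform mesh, $h^{n-2}d_h$ is equivalent to the squared broken energy norm with harmonic averages in the penalty. The reason is that each bond can be replaced by a path of bounded length through elements and faces, with weights at least $w_e$.

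In Case I, (A) therefore holds for every symmetric scheme with a bounded stencil that annihilates constants away from $\partial\Omega$ and is bounded and coercive in this norm. The same applies to finite volume and finite difference schemes in their discrete $H^1$ norms. In Case II, the bound on $c_e$ also requires the couplings across $E_{ij}$ to be $O(\min(\rho_i,\rho_j))$, as they are for harmonically weighted interior penalty methods.

## 3 Neumann matrices on extended subdomains

Except in Section 6, lengths in definitions and proofs are measured in units of $h$. For a cube $Q$, let $Q^*$ be the concentric cube that is $20n$ times larger. Given $R\ge1$ and $\nu\in\mathbb Z^n$, put
$$Q_\nu=R\nu+[-R,R]^n,\qquad \varphi_\nu(x)=\prod_{k=1}^n\cos\frac{\pi(x_k-R\nu_k)}{2R}\quad\text{on }Q_\nu,\tag{2}$$
and $\varphi_\nu=0$ elsewhere. Then $\sum_\nu\varphi_\nu^2=1$.

The *number of ghost layers* is $\ell:=\operatorname{diam}Q_\nu^*=40n^{3/2}R$. The extended subdomains are
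$$\Omega_i':=\{x:\operatorname{dist}(x,\Omega_i)\le\ell\},\qquad 1\le i\le N,$$
and $R_i$ is the restriction to the unknowns in $\Omega_i'$. Each $\nu$ for which $Q_\nu^*$ contains an unknown is assigned to one subdomain with an unknown in $Q_\nu^*$. Let $J_i$ be the set of indices assigned to $\Omega_i$, so that $Q_\nu^*\subset\Omega_i'$ for $\nu\in J_i$.

For a function $\theta$ define
$$b[\theta](u):=\sum_e\theta_e\,(c_e-w_e)(\nabla_eu)^2 .$$
By (A),
$$b[1]=a_h-d_h\ge0,\qquad |c_e-w_e|\le2\kappa w_e.\tag{3}$$
Let $n_e$ be the number of cubes $Q_\nu^*$ that contain $e$, and $m_e$ the number of sets $\Omega_i'$ that contain $e$. We set
$$a_\nu(u):=b[\varphi_\nu^2](u)+\sum_{e\subset Q_\nu^*}\frac{w_e}{2n_e}(\nabla_eu)^2,\qquad d_i'(u):=\sum_{e\subset\Omega_i'}\frac{w_e}{m_e}(\nabla_eu)^2,$$
and let $A_i'$ be the matrix of
$$a_i':=\sum_{\nu\in J_i}a_\nu+\tfrac12d_i'.\tag{4}$$
This formula uses only the entries of the normalized matrix, the positions of the nodes and the $\rho_i$.

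**Theorem 1.** *There are constants $C$ and $c_0$ with the following property. Let (A) hold, and let*
$$\ell\ge\exp(C\sqrt\kappa)\ \ \text{in Case I},\qquad \exp(C\kappa^C)\le\ell\le c_0H/h\ \ \text{in Case II}.\tag{5}$$
*Then the matrices $A_i'$ satisfy (1), and for all grid functions $u$,*
$$\tfrac12d_i'(u)\le a_i'(u)\le\kappa\,d_{\Omega_i'}(u),\qquad1\le i\le N.\tag{6}$$

*Proof.* We have $\sum_\nu a_\nu=b[1]+\frac12d_h$ and $\sum_id_i'=d_h$. Hence $\sum_ia_i'=a_h$. The coefficient of $(\nabla_eu)^2$ in $a_i'$ is at most $(\kappa-1)w_e+\frac12w_e+\frac12w_e$, which gives the upper bound. The lower bound follows from Lemma 1. ∎

**Lemma 1.** *Under (A) and (5), $a_\nu(u)\ge0$ for every $\nu$ and every grid function $u$.*

This lemma is proved in Section 5.

*Remark 2.* Each $a_\nu$ is a sum of squares of linear functionals. Thus $A=G^TG$, where every row of $G$ is supported in a set of diameter at most $\ell h$. This is the local Gram structure used in [15].

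## 4 FETI-DP with corner constraints

In this section we are in Case II. We follow the design of [12] and [20, Chapter 6]. The corners are thickened, as in isogeometric substructuring [7].

An unknown has one copy for each $\Omega_i'$ that contains it, and is *shared* if it has at least two copies. A shared unknown is *primal* if it lies within distance $C_1\ell$ of a corner, and *dual* otherwise. We fix $C_1$ large and then $c_0$ small, both depending on $\alpha$. Then each dual node lies within distance $\ell$ of one edge $E_{ij}$, and the disc of radius $3\ell$ about it meets only $\Omega_i$ and $\Omega_j$. In particular it has exactly two copies. Let $\Delta_{ij}$ be the set of dual nodes of $E_{ij}$. There are $O(\ell^2)$ primal unknowns per corner.

Let $\tilde W$ be the space of families $u=\{u_i\}_{i=1}^N$ of grid functions on the $\Omega_i'$ whose copies agree at the primal nodes. Let $\tilde A$ be the matrix of $\sum_ia_i'(u_i)$ on $\tilde W$. If this form vanishes, each $u_i$ is constant by (6). The constants agree at the corners and vanish next to $\partial\Omega$, so $\tilde A$ is positive definite. We denote by $\tilde S$ its Schur complement on the dual unknowns.

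Let $B_\triangle$ map the dual values to the differences $u_i-u_j$ on $\Delta_{ij}$, $i<j$. Since the splitting (1) is exact, $Au=f$ is equivalent to
$$\tilde Su_\triangle+B_\triangle^T\lambda=\tilde g_\triangle,\qquad B_\triangle u_\triangle=0,$$
where $\tilde g_\triangle$ is the condensed load. Eliminating $u_\triangle$ gives
$$F\lambda=B_\triangle\tilde S^{-1}\tilde g_\triangle,\qquad F:=B_\triangle\tilde S^{-1}B_\triangle^T.$$

### 4.1 Dirichlet preconditioner

Let $S_{i,\triangle}'$ be obtained from $A_i'$ by setting the primal unknowns to zero and eliminating the unshared ones. Put $S_\triangle'=\operatorname{diag}\{S'_{i,\triangle}\}$. Let $B_{D,\triangle}$ be obtained from $B_\triangle$ by multiplying the columns of $u_i$ on $\Delta_{ij}$ by $\delta_{ij}:=\rho_j/(\rho_i+\rho_j)$. We define
$$M^{-1}:=B_{D,\triangle}S_\triangle'B_{D,\triangle}^T,\qquad P_\triangle:=B_{D,\triangle}^TB_\triangle.$$
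Then $B_\triangle B_{D,\triangle}^T=I$, and
$$(P_\triangle u_\triangle)_i=\delta_{ij}(u_i-u_j)\quad\text{on }\Delta_{ij}.\tag{7}$$

**Theorem 2.** *In Case II, let (A) and (5) hold. Then for all $\lambda$,*
$$\langle M\lambda,\lambda\rangle\le\langle F\lambda,\lambda\rangle\le C\kappa\Big(1+\log\frac H{\ell h}\Big)^2\langle M\lambda,\lambda\rangle,$$
*where $C$ is independent of $h$, $H$, $N$, $\ell$, $\kappa$ and the $\rho_i$.*

*Proof.* We have $\langle F^{-1}\mu,\mu\rangle=\min\{\|u_\triangle\|_{\tilde S}^2:B_\triangle u_\triangle=\mu\}$. Also $\tilde S\le S_\triangle'$, since $S_\triangle'$ is defined by a minimum over a smaller set. The choice $u_\triangle=B_{D,\triangle}^T\mu$ gives $F^{-1}\le M^{-1}$. For the minimizer $u_\triangle$ we have $\langle M^{-1}\mu,\mu\rangle=\|P_\triangle u_\triangle\|^2_{S_\triangle'}$, and the other bound follows from Lemma 2. ∎

**Lemma 2.** *Under the assumptions of Theorem 2,*
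$$\|P_\triangle u_\triangle\|_{S_\triangle'}^2\preceq\kappa\Big(1+\log\frac H{\ell h}\Big)^2\|u_\triangle\|_{\tilde S}^2.$$

The proof is given at the end of the next section.

*Remark 3.* In Case II, the existence of a splitting requires wide ghost layers only at the corners. Eliminate from $A_i'$ the unknowns in the sets $\Delta_{ij}\cap\mathcal N_j$, which are not coupled for different $j$. This writes $A_i'$ as a Schur complement plus one positive semidefinite matrix for each $j$. The latter involves only $\Delta_{ij}\cap\mathcal N_j$ and the nodes bonded to it, and we move it to subdomain $j$. The result is a splitting (1), with dense blocks along the edges, whose $i$th matrix involves only primal nodes and nodes within distance $h$ of $\Omega_i$.

## 5 Truncations and twists

We first recall two standard facts. Let $D$ be a convex set, or a planar annulus or annular sector, of bounded shape and diameter $r\ge1$. Let $Z$ be a set of nodes in $\overline D$ such that every point of $D$ is within $O(\eta)$ of $Z$. Any function $v$ on $Z$, with mean $v_Z$, satisfies
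$$\sum_{x\in Z}|v_x-v_Z|^q\preceq r^q\sum_{e\subset Z}|\nabla_ev|^q,\qquad q=1,2.\tag{8}$$
If $D$ is convex, $v$ has an extension to all nodes, not necessarily zero on $\mathcal N_0$, with
$$\sum_e(\nabla_ev)^2\preceq\sum_{e\subset Z}(\nabla_ev)^2.\tag{9}$$
To see this, interpolate $v$ with a Lipschitz partition of unity subordinate to balls of radius $O(\eta)$ about the nodes. Since $\eta$ is small, the gradient of the interpolant is controlled by differences along bonds. Apply the continuous Poincaré inequality and extension theorem [18], and return to the nodes by local averaging.

For distinct nodes put $\delta(x,y)=\max(1,|x-y|)$. This defines a metric in which bonds have length one. In Case I every cube is called *simple*. In Case II a cube $Q$ is *simple* if $Q^*$ meets at most two of $\overline\Omega_0,\dots,\overline\Omega_N$, and these are separated in $Q^*$ by a straight line.

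The next lemma is a weighted discrete form of Hajłasz's inequality [14]. Its proof is in Appendix A.

**Lemma 3.** *Let $Q$ be a simple cube of half-side $R\ge1$, and let $X$ be the set of nodes in the concentric cube $2Q$. For every grid function $u$ there is $G:X\to[0,\infty)$, vanishing at the exterior nodes, such that*
$$|u_x-u_y|\le\delta(x,y)\max(G_x,G_y),\qquad x,y\in X,\tag{10}$$
$$\sum_{e=\{x,y\}\subset X}w_e\max(G_x,G_y)^2\preceq d_{Q^*}(u).\tag{11}$$

The following lemma is the main tool.

**Lemma 4.** *Let $(X,\delta)$ be a finite metric space, and let $u:X\to\mathbb R$ and $G:X\to[0,\infty)$ satisfy (10). For every $L\ge1$ there is a map $U$ from $X$ into a real Hilbert space such that*
$$|U_x|\le3e^{3L}G_x\qquad\text{for all }x,\tag{12}$$
$$\Big||U_x-U_y|^2-(u_x-u_y)^2\Big|\le\frac8{L^2}\max(G_x,G_y)^2\qquad\text{whenever }\delta(x,y)\le1.\tag{13}$$

*Proof. Step 1: truncation.* For $s\in\mathbb R$, the function $u$ is $e^s$-Lipschitz on $X_s=\{G\le e^s\}$. Put
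$$v^s_x=\min_{y\in X_s}\big(u_y+e^s\delta(x,y)\big),$$
and $v^s=0$ if $X_s$ is empty. Then $v^s$ is $e^s$-Lipschitz on $X$ and equals $u$ on $X_s$.

*Step 2: decomposition according to the size of $G$.* For $k\in\mathbb Z$ let $\chi_k(s)=\cos\big(\frac\pi2(s/L-k)\big)$ if $|s/L-k|\le1$, and $\chi_k(s)=0$ otherwise. The sequence $\chi(s)=(\chi_k(s))_k$ satisfies, almost everywhere,
$$|\chi|=1,\qquad|\chi'|=\frac\pi{2L},\qquad\chi\cdot\chi'=0.$$
Define
$$u^k:=\int_{\mathbb R}(u-v^s)\chi_k'(s)\,ds=-\int_{\mathbb R}v^s\chi_k'(s)\,ds.$$
The first expression shows that $u^k_x=0$ when $G_x\le e^{(k-1)L}$. The second shows that $u^k$ is $2e^{(k+1)L}$-Lipschitz.

Let $\delta(x,y)\le1$, write $\nabla u=u_x-u_y$, and put $\gamma=\max(G_x,G_y)$. If $\gamma=0$, then $\nabla u$ and all $\nabla u^k$ vanish. Otherwise let $\gamma=e^\sigma$. Since $\nabla v^s=\nabla u$ for $s\ge\sigma$,
$$(\nabla u^k)_k=\chi(\sigma)\nabla u-r,\qquad r:=\int_{-\infty}^\sigma\nabla v^s\,\chi'(s)\,ds.$$
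From $|\nabla v^s|\le e^s$ we get $|r|\le\frac\pi{2L}\gamma$. The component of $r$ along $\chi(\sigma)$ is smaller by another factor $L$. Indeed, $\chi(\sigma)\cdot\chi'(s)=(\chi(\sigma)-\chi(s))\cdot\chi'(s)$, so
$$|\chi(\sigma)\cdot r|\le\Big(\frac\pi{2L}\Big)^2\int_{-\infty}^\sigma(\sigma-s)e^s\,ds=\Big(\frac\pi{2L}\Big)^2\gamma.$$
As $|\nabla u|\le\gamma$, it follows that
$$\Big|\sum_k(\nabla u^k)^2-(\nabla u)^2\Big|\le\frac{3\pi^2}{4L^2}\gamma^2.\tag{14}$$

*Step 3: twisting.* Let $\lambda_k=e^{(k+2)L}$ and
$$U^k:=\lambda_k\big(\exp(\mathrm i\,u^k/\lambda_k)-1\big)\in\mathbb C=\mathbb R^2,\qquad U:=(U^k)_{k\in\mathbb Z}.$$
We have $|U^k_x|\le2\lambda_k$, and $U^k_x=0$ unless $\lambda_k<e^{3L}G_x$. Summing a geometric series gives (12).

For $\delta(x,y)\le1$ put $z=\nabla u^k/\lambda_k$, so that $|z|\le2e^{-L}$. Then $|\nabla U^k|^2=2\lambda_k^2(1-\cos z)$, and $0\le z^2-2(1-\cos z)\le z^4/12$. Therefore
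$$0\le\sum_k(\nabla u^k)^2-|\nabla U|^2\le\tfrac13e^{-2L}\sum_k(\nabla u^k)^2\le3e^{-2L}\gamma^2.$$
Together with (14), this gives (13). ∎

**Lemma 5.** *Let (A) hold, and let $Q$ be a simple cube of half-side $R\ge e^4$. Let $\varphi:\mathbb R^n\to[0,1]$ vanish outside $Q$ and have Lipschitz constant $O(1/R)$. Then for every grid function $u$,*
$$b[\varphi^2](u)\ge-\frac{C\kappa}{(\log R)^2}\,d_{Q^*}(u).$$

*Proof.* Take $G$ from Lemma 3, and $U$ from Lemma 4 with $L=\frac14\log R$. Let $V=\varphi U$, extended by zero. By (12), $V$ vanishes at the exterior nodes. Each real coordinate of $V$ is thus a grid function, and (3) gives
$$\sum_e(c_e-w_e)|\nabla_eV|^2\ge0.\tag{15}$$
Only bonds $e=\{x,y\}\subset X$ contribute to (15) or to $b[\varphi^2](u)$. For such a bond put $\gamma_e=\max(G_x,G_y)$ and write
$$V_x-V_y=\varphi_x(U_x-U_y)+(\varphi_x-\varphi_y)U_y.$$
By (13), the first term has norm at most $3\gamma_e$. By (12), the second has norm $O(R^{-1/4}\gamma_e)$. Also $\varphi_x^2=(\varphi^2)_e+O(1/R)$. Using (13) once more, we obtain
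$$\Big||\nabla_eV|^2-(\varphi^2)_e(\nabla_eu)^2\Big|\preceq(L^{-2}+R^{-1/4})\gamma_e^2\preceq L^{-2}\gamma_e^2.$$
Insert this in (15) and apply (3) and (11). ∎

Near the corners in Case II a further argument is needed. It is given in Appendix B.

**Lemma 6.** *In Case II, let (A) hold, let $0<\varepsilon\le\frac12$, and assume $\log R\ge\varepsilon^{-C}$ and $\ell\le c_0H/h$. Then for all $\nu$ and all grid functions $u$,*
$$b[\varphi_\nu^2](u)\ge-C\kappa\varepsilon\,d_{Q_\nu^*}(u).$$

We can now prove the two main lemmas.

**Proof of Lemma 1.** We have $n_e\le n_*:=(40n+1)^n$. It is therefore enough to show that
$$b[\varphi_\nu^2](u)\ge-\frac1{2n_*}d_{Q_\nu^*}(u).$$
In Case I this follows from Lemma 5 once $\log R\ge C\sqrt\kappa$. In Case II it follows from Lemma 6 with $\varepsilon=c/\kappa$. ∎

**Proof of Lemma 2.** Let $u=\{u_i\}\in\tilde W$ be the extension of $u_\triangle$ of minimal energy, and put $\mathcal E_i=d_{\Omega_i'}(u_i)$. Since $m_e\preceq1$ in Case II, (6) gives $\sum_i\mathcal E_i\preceq\|u_\triangle\|_{\tilde S}^2$. Let $\Lambda=1+\log(H/\ell)$.

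Fix an edge $E_{ij}$ with $i,j\ge1$. We construct a grid function $v$ on $\Omega_i'$ that equals $u_i-u_j$ on $\Delta_{ij}$, vanishes at all other shared nodes, and satisfies
$$\delta_{ij}^2\,d_{\Omega_i'}(v)\preceq\Lambda^2(\mathcal E_i+\mathcal E_j).\tag{16}$$
Each subdomain has a bounded number of edges. The lemma then follows from (7), the minimum property of $S_{i,\triangle}'$ and the upper bound in (6).

*Extension.* On each side of $E_{ij}$, place a trapezoid with base $E_{ij}$, height $\ell$ and base angles $\alpha/2$. Their union is a hexagon contained in $\Omega_i'\cap\Omega_j'$ and in $\overline\Omega_i\cup\overline\Omega_j$. Let $\mathcal H$ be the set of nodes of $\mathcal N_i\cup\mathcal N_j$ in this hexagon. For $C_1$ large, $\mathcal H$ contains $\Delta_{ij}$, and its remaining nodes are primal.

The union of the hexagon with $\Omega_i$ is convex and of bounded shape, and so is its union with $\Omega_j$. By (9), extend $u_i$ from $\mathcal N_i\cup\mathcal H$ and $u_j$ from $\mathcal N_j\cup\mathcal H$. The difference $g$ of the two extensions satisfies
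$$g=u_i-u_j\ \text{ on }\mathcal H,\qquad\|\nabla g\|^2:=\sum_e(\nabla_eg)^2\preceq\frac{\mathcal E_i+\mathcal E_j}{\min(\rho_i,\rho_j)}.\tag{17}$$

Let $P$ be an endpoint of $E_{ij}$. The primal constraints imply that $g=0$ on a disc of radius $\ell/2$ inside $B(P,C_1\ell)$. Cover the surrounding region by overlapping annuli of radii $\asymp2^k\ell$. By (8), the means of $g$ on consecutive annuli differ by at most a constant times the square root of the energy on these annuli. By the Cauchy–Schwarz inequality, the mean of $g^2$ on the $k$th annulus is $O((k+1)\|\nabla g\|^2)$. Only $O(\Lambda)$ annuli meet $\Omega_i'$. Hence, with $t(x)=\ell+\operatorname{dist}(x,\partial E_{ij})$,
$$\sum_{x\in\Omega_i'}\frac{g_x^2}{t(x)^2}\preceq\Lambda^2\|\nabla g\|^2.\tag{18}$$

*Cutoff.* Let $Z$ be the set of shared or exterior nodes in $\Omega_i'$ that are not in $\mathcal H$. These nodes lie within distance $C\ell$ of $\partial\Omega_i\setminus E_{ij}$, with $C$ independent of $C_1$. The nodes of $\Delta_{ij}$ lie within $\ell$ of $E_{ij}$ and at least $C_1\ell$ from its endpoints. For $C_1$ large, the angle condition gives
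$$\operatorname{dist}(x,Z)+\operatorname{dist}(x,\Delta_{ij})\succeq t(x).$$
Thus the function
$$\vartheta(x)=\frac{\operatorname{dist}(x,Z)}{\operatorname{dist}(x,Z)+\operatorname{dist}(x,\Delta_{ij})}$$
satisfies $|\nabla_e\vartheta|\preceq1/t(x)$ for $x\in e$. Put $v=\vartheta g$. Then $v=0$ on $Z$ and $v=u_i-u_j$ on $\mathcal H$, so $v$ has the required values. By (18),
$$\sum_{e\subset\Omega_i'}(\nabla_ev)^2\preceq\Lambda^2\|\nabla g\|^2.$$

*Weights.* A bond with an end in $\mathcal N_i$ has $w_e\le\rho_i$. Since $\delta_{ij}^2\rho_i\le\min(\rho_i,\rho_j)$, (17) bounds the contribution of these bonds as required in (16). Any other bond in $\Omega_i'$ on which $v$ does not vanish has an end in $\Delta_{ij}$, and its other end is then in $\mathcal H$. Such bonds lie in $\Omega_i'\cap\Omega_j'$, and $v=u_i-u_j$ on them. They contribute at most $2(\mathcal E_i+\mathcal E_j)$. This proves (16). ∎

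## 6 Counterexamples

In this section we show that the bound of Case I is sharp in two dimensions and that Theorem 1 does not extend to general systems.

We take the nodes $\mathbb Z^2$, the region $\Omega=(-m,m)^2$ with $m$ an integer, and unit weights. Lengths are now lattice lengths, and $h\ge2$ is a fixed constant. The subdomains are the four quadrants. For an integer $R\ge h$, an *$R$-splitting* of $A$ is a representation of $A$ as a sum of four positive semidefinite matrices $A_i$ supported on the extended quadrants $\{\pm x_1\ge-R,\ \pm x_2\ge-R\}$. No sparsity or kernel condition is imposed on the $A_i$. Any splitting (1) with $\ell h\le R$ is an $R$-splitting.

We use the duality with partial positive semidefinite matrices, as in [2]. Let $u_i$ be functions on the extended quadrants such that, on each overlap, either $u_i\equiv u_j$ or $u_i\equiv-u_j$. Then $X_{xy}=u_i(x)u_i(y)$ does not depend on $i$. If $A$ has an $R$-splitting, then
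$$\sum_{x,y}A_{xy}X_{xy}=\sum_i\langle A_iu_i,u_i\rangle\ge0.\tag{19}$$
The left side is obtained by evaluating each term of $a_h$ with any $u_i$ defined on the nodes of that term.

**Theorem 3.** *There is $c>0$ with the following property. For every sufficiently large $\kappa$, with $R=\lfloor\exp(c\sqrt\kappa)\rfloor$, and every $m>6R$, there is a matrix that satisfies (A) and has no $R$-splitting.*

*Proof.* We balance one negative bond against an effective resistance; compare [21]. Let $p=(4R,0)$, $p^\pm=(4R,\pm1)$, and
$$S=\{x\in\mathbb Z^2:3R\le|x|_\infty\le5R\}\setminus\{x:x_1\ge3R,\ |x_2|\le|x_1-4R|\}.$$
This is a ring around the origin, cut open at $p$, whose two ends are cones with tips $p^\pm$. Let $s(u)$ be the sum of $(\nabla_eu)^2$ over the nearest neighbor bonds in $S$.

Join $p^+$ to $p^-$ by a chain of $O(\log R)$ sets: the dyadic pieces of the two cones, and a bounded number of squares of side $R$ around the ring. Comparing consecutive means and using the Cauchy–Schwarz inequality gives
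$$(u_{p^+}-u_{p^-})^2\le C_2(\log R)\,s(u).$$
For every $\beta>0$, the form
$$a_h(u):=d_h(u)+\beta\big[C_2(\log R)\,s(u)-(u_{p^+}-u_{p^-})^2\big]$$
therefore satisfies $a_h\ge d_h$.

Let $Z$ be the union of the positive $x_1$-axis and the sets $\{|x|_\infty\le2R\}$ and $\{|x|_\infty\ge6R\}$. Put
$$g(x)=\frac{\operatorname{dist}(x,Z)}{\operatorname{dist}(x,Z)+\operatorname{dist}(x,S)}.$$
The denominator is at least $c\min(R,1+|x-p|)$. Take $u_i=g$ on the two left extended quadrants and $u_i=\operatorname{sign}(x_2)\,g$ on the two right ones. Since $g=0$ on $\{|x|_\infty\le2R\}$, these functions agree up to a constant sign on every overlap.

On the right extended quadrants, $g$ vanishes where $x_2=0$. Hence $|\nabla_eu_i|\preceq1/\min(R,1+|x-p|)$ for $x\in e$, and $d_h$ contributes at most $C_3\log R$ to (19). The form $s$ contributes nothing, because $u_i$ is constant on each of its bonds. The last term contributes $-4\beta$.

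With $\beta=C_3\log R$, the sum is negative, so there is no $R$-splitting. Finally, $|c_e|\le C(\log R)^2\le\kappa$ if $c$ is small. ∎

For vector valued grid functions, $d_h$ denotes the sum over the components.

**Theorem 4.** *(a) For every $0<\varepsilon<1$ and every $m$, there is a symmetric matrix for two-component grid functions with stencil radius $h$, uniformly bounded entries, zero block row sums away from $\partial\Omega$, and*
$$(1-\varepsilon)d_h\le a_h\le(1+\varepsilon)d_h,$$
*that has no $R$-splitting for $h\le R\le e^{-C/\varepsilon}m$.*

*(b) There is a strongly elliptic symmetric $3\times3$ system with constant coefficients in $\mathbb R^3$ with the following property. Let $A_m$ be its trilinear finite element matrix on the unit grid in $(0,m)^3$, with Dirichlet conditions. The $A_m$ are uniformly coercive. For every $D$ and all sufficiently large $m$, $A_m$ is not a sum of positive semidefinite matrices supported on sets of diameter at most $D$.*

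*Proof.* (a) Identify $\mathbb R^2$ with $\mathbb C$. The loop $\Gamma_k=\{|x|_\infty=k\}$ has $8k$ nodes. Let $x^+$ be the counterclockwise successor of $x$ on its loop, and set
$$a_h=d_h+\varepsilon s,\qquad s(u)=\sum_{k=1}^{m-1}\frac1{2k}\sum_{x\in\Gamma_k}\operatorname{Im}(\bar u_xu_{x^+}).$$
The form $s$ is modeled on $\int\log|x|\,\det\nabla u\,dx$; compare [10]. Each loop sum is unchanged when a constant is added to $u$, so the block row sums of $s$ vanish.

A nonconstant Fourier mode on $\Gamma_k$ has frequency $t$ with $\pi/(4k)\le|t|\le\pi$, and
$$\frac{|\sin t|}{4\sin^2(t/2)}\le\frac1{|t|}\le2k.$$
Hence $|s|\le d_h$.

The test (19) remains valid for this form when the $u_i$ agree on the overlaps up to constant factors of modulus one. Indeed, the blocks
$$X_{xy}=u_i(x)u_i(y)^T+(\mathrm iu_i(x))(\mathrm iu_i(y))^T$$
do not depend on the quadrant, and every term of $a_h$ is invariant under multiplication of $u$ by $\mathrm i$.

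Let $\theta(x)$ be arc length along $\Gamma_k$ from the positive $x_1$-axis, normalized to total length $2\pi$. It has a continuous branch on each extended quadrant outside $\{|x|_\infty\le R\}$, and $|\nabla\theta|\preceq1/|x|$. Put $\Lambda=\log(m/2R)$. For $0<\tau\le1$ take
$$u_i(x)=\sin\Big(\frac\pi\Lambda\log\frac k{2R}\Big)e^{-\mathrm i\tau\theta(x)},\qquad x\in\Gamma_k,\quad2R\le k\le m,$$
and $u_i=0$ elsewhere.

For $\Lambda$ large, $d_h$ contributes at most $C(\Lambda^{-1}+\tau^2\Lambda)$, and $s$ contributes
$$-4\sum_{k=2R}^m\sin^2\Big(\frac\pi\Lambda\log\frac k{2R}\Big)\sin\frac{\pi\tau}{4k}\le-c\tau\Lambda.$$
If $\tau$ is a small multiple of $\varepsilon$ and $\Lambda\ge C/\varepsilon$, the total is negative. This contradicts (19).

(b) There is a nonnegative biquadratic form on $\mathbb R^3\times\mathbb R^3$ that is not a sum of squares of bilinear forms [9, 19]. Sums of squares form a closed cone, so this remains true after adding a small multiple of $|\zeta|^2|\xi|^2$. Write the result as $\mathcal Q(\zeta\otimes\xi)$, with $\mathcal Q$ a quadratic form on $3\times3$ matrices. By Plancherel's theorem, $\int\mathcal Q(\nabla u)\,dx\ge c\int|\nabla u|^2dx$ for $u\in (H_0^1)^3$.

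Suppose that, for infinitely many $m$, $A_m=\sum_kq_kq_k^T$ with the support of each $q_k$ of diameter at most $D$. Translate each $q_k$ into $[0,D]^3$, and let $Z_m$ be $m^{-3}$ times the sum of the translated matrices. The $Z_m$ are positive semidefinite and of fixed size, and their traces $m^{-3}\operatorname{tr}A_m$ are bounded. A subsequence converges to a finite sum $\sum_lz_lz_l^T$.

Evaluate on the plane wave $\zeta e^{\mathrm i\xi\cdot x}$, $\zeta\in\mathbb R^3$, for which a translation only changes the phase. In the limit, the energy per cell is
$$\sigma(\xi,\zeta)=\sum_l\Big|\sum_x(z_l(x)\cdot\zeta)\,e^{\mathrm i\xi\cdot x}\Big|^2.$$
On the other hand, $\sigma(t\xi,\zeta)=t^2\mathcal Q(\zeta\otimes\xi)+o(t^2)$ as $t\to0$. Each inner sum therefore vanishes at $\xi=0$, and
$$\mathcal Q(\zeta\otimes\xi)=\sum_l\Big(\sum_x(z_l(x)\cdot\zeta)(\xi\cdot x)\Big)^2.$$
This is a sum of squares of bilinear forms, a contradiction. ∎

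*Remark 4.* Theorem 4 does not exclude splittings for particular systems, such as elasticity with a nonnegative energy density. It shows that such splittings cannot be deduced from locality and stability alone.

## Appendix A. Proof of Lemma 3

Let $Y$ be the set of nodes in $Q^*$. In Case I, let $Y^+$ consist of the exterior nodes in $Y$. In Case II, let it consist of the nodes in $Y$ of the subdomain with the larger coefficient, ties being broken arbitrarily.

For $Z\in\{Y,Y^+\}$, let $g_Z(x)$ be the sum of $|\nabla_eu|$ over the bonds $e\subset Z$ that contain $x$. Define
$$\mathcal Mg(x)=\sup_{r\ge1}\,r^{-n}\sum_{|y-x|\le r}g(y).$$
By the Hardy–Littlewood theorem [18], $\sum_x(\mathcal Mg(x))^2\preceq\sum_xg(x)^2$.

Let $x\in X\cap Z$ and $1\le r\le8\sqrt nR$. Then $B(x,r)\subset Q^*$, and $Z\cap B(x,r)$ has $\asymp r^n$ nodes. We claim that
$$r^{-n}\sum_{y\in Z\cap B(x,r)}|u_x-u_y|\preceq r\,\mathcal Mg_Z(x).\tag{20}$$
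This is trivial if $Z$ consists of exterior nodes. Otherwise, $Z\cap B(x,r)$ fills a ball, or the intersection of a disc with a half-plane containing its center. By (8) with $q=1$, the mean oscillation of $u$ on $Z\cap B(x,2^{-k}r)$ is $O(2^{-k}r\,\mathcal Mg_Z(x))$ as long as $2^{-k}r\ge1$. On $Z\cap B(x,1)$ we have $|u_x-u_y|\le g_Z(x)$. Telescoping gives (20).

Put $G=C\mathcal Mg_{Y^+}$ on $X\cap Y^+$, and $G=C\mathcal Mg_Y$ on the rest of $X$. Then $G=0$ at the exterior nodes.

Let $x,y\in X$ be distinct and $r=\delta(x,y)$. If one of them, say $y$, is in $Y^+$, compare $u_x$ and $u_y$ with the mean of $u$ on $Y^+\cap B(y,r)$. Otherwise compare them with the mean on $Y\cap B(y,r)$. In both cases the averaging set has $\asymp r^n$ nodes and lies in $B(x,2r)$. Applying (20) at $x$ and at $y$ gives (10).

Finally, each node has a bounded number of bonds, and $w_e$ does not exceed the coefficient at either end of $e$. Let $\rho^+$ be the coefficient on $Y^+$ and $\rho^-\le\rho^+$ the coefficient on $Y\setminus Y^+$. The left side of (11) is at most a constant times
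$$\rho^+\sum_xg_{Y^+}(x)^2+\rho^-\sum_xg_Y(x)^2,$$
where the first term is absent if $Y^+$ is exterior, and the second if $Y=Y^+$. Bonds in $Y^+$ have weight $\rho^+$, and all bonds in $Y$ have weight at least $\rho^-$. This proves (11). ∎

## Appendix B. Proof of Lemma 6

Put $\mathcal E=d_{Q_\nu^*}(u)$ and $R_0=\exp(4/\varepsilon)$.

**Step 1: reduction to one corner.** Let $\varphi_\mu^0$ be the functions (2) with $R_0$ in place of $R$. There is a constant $C_*\ge1$ such that a cube of this finer family is simple whenever it contains a point at distance at least $C_*R_0$ from all corners.

Suppose that $\psi$ has values in $[0,1]$ and Lipschitz constant $O(1/R_0)$, and that it vanishes outside $Q_\nu$ and within distance $C_*R_0$ of the corners. Apply Lemma 5 to each nonzero $\psi\varphi_\mu^0$. The enlarged cubes involved lie in $Q_\nu^*$ and have bounded overlap, so
$$b[\psi^2](u)=\sum_\mu b[(\psi\varphi_\mu^0)^2](u)\ge-C\kappa\varepsilon\mathcal E.\tag{21}$$

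If no corner is within distance $R$ of $Q_\nu$, take $\psi=\varphi_\nu$. Otherwise there is exactly one such corner, and we take it as the origin. Then $B(0,2R)\subset Q_\nu^*$. For a radius $r=2^k\in[C_*R_0,\varepsilon R]$, to be chosen, let
$$\chi(x)=\cos\Big(\frac\pi2\min\big\{1,\max\{0,|x|/r-1\}\big\}\Big),\qquad\psi=\varphi_\nu\sqrt{1-\chi^2}.$$
Then (21) applies to $\psi$, and $\varphi_\nu^2=\psi^2+\big(\varphi_\nu(0)^2+O(\varepsilon)\big)\chi^2$. It remains to choose $r$ so that
$$b[\chi^2](u)\ge-C\kappa\varepsilon\mathcal E.\tag{22}$$

**Step 2: choice of the radius.** Let $k_0=\lceil\log_2(C_*R_0)\rceil$. For $k_0\le k\le\log_2R-2$ put
$$\mathcal A_k=\{2^{k-1}\le|x|\le2^{k+2}\},\qquad\mathcal E_k=d_{\mathcal A_k}(u).$$
Then $\sum_k\mathcal E_k\le4\mathcal E$.

Number the subdomains at the corner $\Omega_1,\dots,\Omega_p$, where $p\le2\pi/\alpha$; the exterior $\Omega_0$ may be present as well. For $y\in\mathbb R^p$, with $y_0:=0$, let
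$$\|y\|^2=\sum_{j=1}^p\rho_jy_j^2,\qquad q(y)=\sum\min(\rho_i,\rho_j)(y_i-y_j)^2,$$
where the last sum runs over the edges $E_{ij}$ that end at the corner. Let $y_j(k)$ be the mean of $u$ on $\mathcal N_j\cap\mathcal A_k$. Applying (8) to single sectors and to pairs of adjacent sectors gives
$$\sum_{j=1}^p\rho_j\sum_{x\in\mathcal N_j\cap\mathcal A_k}(u_x-y_j(k))^2\preceq4^k\mathcal E_k,\qquad q(y(k))\preceq\mathcal E_k,\tag{23}$$
$$\|y(k+1)-y(k)\|^2\preceq\mathcal E_k+\mathcal E_{k+1}.\tag{24}$$

Let $\omega_1^2,\dots,\omega_p^2$ be the eigenvalues of $q$ relative to $\|\cdot\|^2$, with $\omega_l\ge0$, and let $T=\lceil\varepsilon^{-2}\rceil$. The intervals $(1/(KT),\,T/K)$ for $K=k_0T^{2j}$, $1\le j\le p+1$, are disjoint. Fix such a $K$ whose interval contains no $\omega_l$. The assumption on $R$ guarantees that $2^{KT+3}\le\varepsilon R$.

Choose $k\in[K,2K]$ with $\mathcal E_k\preceq\mathcal E/K$. This fixes $r$. Choose also $k'\in[K,KT]$ with $\mathcal E_{k'}\preceq\mathcal E/(KT)$. By (24), $\|y(k)-y(k')\|^2\preceq KT\mathcal E$.

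Write $y(k)=y^s+y^f$, where $y^s$ is the spectral component with $\omega\le1/(KT)$ and $y^f$ is the one with $\omega\ge T/K$. Then
$$q(y^s)\le2q(y(k'))+\frac{2\|y(k)-y(k')\|^2}{(KT)^2}\preceq\frac{\mathcal E}{KT},\qquad\frac{T^2}{K^2}\|y^f\|^2\le q(y^f)\preceq\frac{\mathcal E}K.$$

Let $\tau(t)$ be $0$ for $t\le k-1-K/T$, be $1$ for $t\ge k-1$, and be linear in between. Put $\zeta(t)=y^s+\tau(t)y^f$ and $\sigma(t)=\|\zeta'(t)\|^2+q(\zeta(t))$. The last two estimates give
$$\sigma(t)\preceq\frac{\mathcal E}K\ \text{ for all }t,\qquad\sigma(t)\preceq\frac{\mathcal E}{KT}\ \text{ for }t<k-1-\frac KT.\tag{25}$$

**Step 3: a comparison function of small energy.** For $y\in\mathbb R^p$, define a continuous function $Z_y$ of the polar angle $\theta$. On the bisector of sector $j$ it equals $y_j$. On an edge it takes the value belonging to the adjacent sector with the larger coefficient. Between these rays it is linear. Then $Z_y=0$ on $\Omega_0$, and in sector $j\ge1$,
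$$\rho_j\big(|Z_y-y_j|^2+|\partial_\theta Z_y|^2\big)\preceq q(y),\qquad\rho_jZ_y^2\le\|y\|^2.\tag{26}$$

Let $r_0\ge2$ be a constant such that a bond with an end in $\{|x|\ge r_0\}$ meets at most one edge. Define
$$z_x=Z_{\zeta(\log_2|x|)}(x)\ \text{ for }|x|\ge r_0,\qquad z_x=\zeta_j(\log_2r_0)\ \text{ for }x\in\mathcal N_j,\ |x|<r_0.$$
Since $Z_y$ is linear in $y$, (26) controls both the angular and the radial derivative of $z$. A bond in $\{|x|\ge r_0\}$ at distance between $2^l$ and $2^{l+1}$ from the corner therefore satisfies
$$w_e(\nabla_ez)^2\preceq4^{-l}\sup_{|t-l|\le2}\sigma(t).$$
There are $O(4^l)$ such bonds.

The remaining bonds are bounded in number. For a bond between $\mathcal N_i$ and $\mathcal N_j$, the definition of $w_e$ gives $w_e(y_i-y_j)^2\preceq q(y)$. By (25) and (26), these bonds contribute $O(\mathcal E/K)$. Summing with (25), we obtain
$$d_{B(0,4r)}(z)\preceq k\,\frac{\mathcal E}{KT}+\frac KT\,\frac{\mathcal E}K\preceq\varepsilon^2\mathcal E.\tag{27}$$

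**Step 4: conclusion.** The function $V=\chi(u-z)$ is a grid function, and
$$\nabla_eV-\chi_e\nabla_eu=-\chi_e\nabla_ez+(u-z)_e\nabla_e\chi.$$
We have $|\nabla_e\chi|\preceq1/r$, and $\nabla_e\chi\neq0$ only for bonds in $\mathcal A_k$, where $z=Z_{y(k)}$. By (23), (26) and (27),
$$\sum_ew_e(\nabla_eV-\chi_e\nabla_eu)^2\preceq\varepsilon^2\mathcal E+\mathcal E_k\preceq\varepsilon^2\mathcal E.$$
Moreover, $(\chi^2)_e-\chi_e^2=\frac14(\nabla_e\chi)^2\preceq\varepsilon$. From (3) and the Cauchy–Schwarz inequality,
$$0\le b[1](V)\le b[\chi^2](u)+C\kappa\varepsilon\mathcal E.$$
This is (22), and the lemma is proved. ∎
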